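# No Bidding, Short Memory: How Many Price Comparisons Does a Pairwise-Feedback Auction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise-feedback auctions replace bids with questions of the form "was this good worth at least $c$?". Robertson and Koyejo suggest supplementing these price comparisons with rankings among the goods themselves. We determine how much this can save when a user can rank only $k$ goods at a time. We assume i.i.d. requests, linear expected utilities, noiseless comparisons, and a fixed number of agents and features. Over $H$ periods, we require welfare regret, revenue regret, gain from lying and loss from participating to be at most $\varepsilon H$, for small $\varepsilon$ down to about $H^{-1/3}$. Up to powers of $\log H$, the optimal number of price comparisons is $\varepsilon^{-2}/k+\varepsilon^{-2/3}$ if goods are ranked in disjoint batches of $k$. It is $\varepsilon^{-2}/k^2+\varepsilon^{-2/3}$ if the user can rank her $k$ most recent goods. A sliding window of $k$ goods is therefore worth a batch of $k^2$. The reason is that overlapping rankings locate a good's quantile to within $\tilde O(1/k)$, although any single window has sampling error of order $1/\sqrt k$. The lower bounds hold even against exact numerical reports.

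## 1 Introduction

A buyer of a made-to-order digital good often learns its value only after seeing it. Robertson and Koyejo (2023) designed a repeated auction for this setting in which nobody bids. The winner says whether her good was worth more than a reference price, and the seller runs a second-price auction on values learned from these answers. With linear values, they obtain asymptotic truthfulness and regret $\tilde O(H^{2/3})$. Their analysis uses $\tilde O(H^{2/3})$ price comparisons.

They also propose, without analysis, letting the user rank several goods. Rankings are attractive because they require no judgment about money. However, money cannot be dropped entirely, since rankings cannot compare one agent with another. A user also cannot be expected to keep every past good in mind. We therefore ask how many price comparisons remain necessary when she can rank only $k$ goods at a time. Under the assumptions of Section 3, our contributions are the following.

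1. **Optimal savings from rankings.** Up to logarithms, batches of $k$ divide the number of price comparisons by $k$, and a sliding window of $k$ divides it by $k^2$. Both savings stop at $\varepsilon^{-2/3}$.

2. **Quantiles from a sliding window.** From rankings within the last $k$ elements of an i.i.d. stream, we estimate the quantile of each new element to within $\tilde O(1/k)$, after a warm-up of at most $k^2$ elements.

3. **Lower bounds for fixed ranking schedules.** If each good can be compared with at most $O(k)$ others, specified in advance, no mechanism saves more than a factor $O(k^2\log H)$. So the sliding window is essentially the best such schedule.

There are two technical challenges. First, carrying a reference point from one window to the next accumulates error. We instead carry a threshold that is gradually blurred over time, so that its accumulated variance grows only logarithmically. Second, overlapping rankings connect all the goods, so the information in one answer is not obviously local. We hide the relevant information in a rare class of goods that forms only small clusters.

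Section 2 reviews related work and Section 3 gives the model. Section 4 describes the mechanism and Section 5 states the results. Complete proofs are in Appendix B.

## 2 Related work

### 2.1 Auctions with reports after allocation

Nazerzadeh et al. (2013) and Kandasamy et al. (2023) learn from numerical reports made after allocation. Robertson and Koyejo (2023) reduce each report to one bit. Paes Leme et al. (2021) study estimation from price queries on fresh samples. None of these analyses uses rankings among goods. We keep the familiar combination of free exploration and estimated second prices, and change how values are learned.

### 2.2 Rankings as a substitute for measurements

The closest statistical idea is ranked set sampling (McIntyre, 1952), which ranks disjoint sets of $k$ units and measures one unit from each. Its balanced form improves variance by a factor of at most $(k+1)/2$ (Takahasi and Wakimoto, 1968). Our batch bounds are a minimax counterpart for adaptive, one-bit measurements. Our window bound shows that overlap removes this linear limit.

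With unrestricted rankings, estimating a mean amounts to integrating a monotone function. Novak (1992) showed that the optimal randomized error is of order $Q^{-3/2}$ with $Q$ evaluations. The term $\varepsilon^{-2/3}$ is his rate, and our use of an envelope followed by Monte Carlo follows that line of work. What is new here is the dependence on $k$.

Rankings also reduce the need for cardinal queries in classification (Kane et al., 2017), regression (Xu et al., 2018) and voting (Amanatidis et al., 2021). Those results let the learner compare any two items.

### 2.3 Limited memory

In streaming selection (Munro and Paterson, 1980), and in the streaming model raised by Kane et al. (2017), the algorithm chooses which items to keep. Here every good expires on schedule. Our estimator uses a telescoping sum, as in multilevel Monte Carlo (Giles, 2008). Its variance calculation resembles the logarithmic resistance of a planar grid (Doyle and Snell, 1984).

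**Table 1.** Price comparisons per agent, up to powers of $\log H$.

| Rankings available | Loss $\varepsilon H$ | Loss $\tilde O(H^{2/3})$ |
|---|---|---|
| None (Robertson and Koyejo) | $\varepsilon^{-2}$ | $H^{2/3}$ |
| Batches of $k$ (this work, tight) | $\varepsilon^{-2}/k+\varepsilon^{-2/3}$ | $H^{2/3}/k+H^{2/9}$ |
| Window of $k$ (this work, tight) | $\varepsilon^{-2}/k^2+\varepsilon^{-2/3}$ | $H^{2/3}/k^2+H^{2/9}$ |

## 3 Preliminaries

**Problem setting.** There are $n\ge2$ agents and $H\ge16$ periods. In period $t$:

1. Each agent $i$ submits a request with features $w_{it}\in\mathbb R^d$.
2. The mechanism allocates at most one good and charges payments.
3. The recipient privately learns her utility $u_{it}\in[0,1]$.
4. The mechanism may ask questions about goods already received.

An agent's payoff is her total utility minus her payments. Only the mechanism sees her answers.

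**Assumption 3.1.** The pairs $(w_{it},u_{it})$ are independent across agents and i.i.d. over time. Moreover, $\mu_i(w):=\mathbb E[u_{it}\mid w_{it}=w]=\langle\theta_i,w\rangle$ for an unknown $\theta_i$. The distributions are otherwise arbitrary and unknown.

A *price comparison* asks whether a good's utility is at least $c$. A *ranking question* asks which of two goods has higher utility, or whether they tie. Truthful agents answer both exactly.

**Definition 3.2 (Recall).** Number an agent's goods in the order she receives them. With *batches of $k$*, they are divided into consecutive groups of $k$, and only goods in the same group can be ranked. With a *window of $k$*, only her $k$ most recent goods can be ranked. The mechanism may record all answers.

**Definition 3.3 (Loss).** The benchmark is the second-price auction run each period on the values $\mu_i(w_{it})$. A mechanism has *loss at most $R$* if, on every instance, each of the following is at most $R$ in expectation:

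- its welfare regret and its revenue regret against the benchmark, when all agents are truthful;
- any agent's gain from misreporting, when the others are truthful;
- any agent's *participation loss*, the negative of her payoff when all are truthful.

A mechanism has *budget $Q$* if it never asks any agent more than $Q$ price comparisons.

Write $\ell=\ln H$ and $J=\lceil\log_2\log_2H\rceil$, and let $\operatorname{clip}$ denote projection onto $[0,1]$. Constants may depend on $n$ and $d$, but never on $H$, $k$ or $\varepsilon$.

## 4 The proposed mechanism

Fix an agent. Give each of her goods an independent uniform tie-breaker $\zeta$. Define the good's *quantile* by $V=F(u-)+\zeta\,(F(u)-F(u-))$, where $F$ is her marginal distribution function of utility. Quantiles are i.i.d. uniform on $[0,1]$, and $u=g(V)$ for a nondecreasing function $g$. Ranking questions reveal the order of the quantiles.

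A *ruler* is a set of $m$ goods. Their quantiles cut $[0,1]$ into $m+1$ gaps, which we take to be closed on the right. A *scale* is a function $\phi:[0,1]\to[0,1]$ that is constant on each gap and whose $m+1$ values the mechanism knows. Placing a good on the ruler by binary search reveals $\phi(V)$. The scale is *$\eta$-accurate* if $|\phi(v)-v|\le\eta$ for all $v$.

Lemma 5.4 maintains accurate scales from rankings alone. It sets aside *test goods*, which are not used to build the scales. Each test good receives the estimate $\hat V=\phi(V)$ on arrival.

**Algorithm 1.** The inputs are an accuracy $\eta\in(0,1]$, a sample size $N$ and an exploration length $N_0$. Give each agent $N_0$ free goods, and carry out steps 1–4 on them.

1. **Price a few goods.** For each of the first $K=\lceil4\ell/\eta\rceil$ test goods, use $\lceil\log_2(1/\eta)\rceil$ price comparisons to find an interval $[\underline u_s,\overline u_s]$ of length at most $\eta$ containing its utility.

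2. **Bracket the rest.** For each of the next $N$ test goods, set
$$a=\max\{\underline u_s:\hat V_s<\hat V-2\eta\},\qquad b=\min\{\overline u_s:\hat V_s>\hat V+2\eta\},$$
where $s$ ranges over the goods of step 1. An empty maximum is $0$ and an empty minimum is $1$. If $b<a$, reset $b=a$.

3. **Spot-check.** With probability $\eta(b-a)$, draw $c$ uniformly from $[a,b]$ and ask whether $u\ge c$. Give the good the label $z=a+1/\eta$ if the question is asked and answered yes, and $z=a$ otherwise. Stop asking after $\lceil84N\eta^2+3\ell\rceil$ questions.

4. **Fit.** Let $\mathcal S\subseteq\{\pm1\}^N$ be the set of patterns $(\operatorname{sgn}\langle\vartheta,w_s\rangle)_{s\le N}$ on the labelled goods, for $\vartheta\in\mathbb R^d$, with $\operatorname{sgn}0=1$. Let $\hat\theta$ be the minimizer of least norm of
$$L(\theta)=\max_{\sigma\in\mathcal S}\Big|\frac1N\sum_{s=1}^N\sigma_s\big(z_s-\langle\theta,w_s\rangle\big)\Big|.$$
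Set $\hat\mu(w)=\operatorname{clip}\langle\hat\theta,w\rangle$.

5. **Sell.** In every remaining period, run a second-price auction on the values $\hat\mu_i(w_{it})$.

Step 4 is a minimum-distance estimator in the style of Yatracos (1985). Every price comparison concerns the good just delivered.

## 5 Analysis

Put $\alpha=1$ for batches and $\alpha=2$ for a window.

**Theorem 5.1 (Upper bound).** Under Assumption 3.1 there is a constant $C$ such that the following holds for all $k\ge1$ and $C(\ell^2/H)^{1/3}\le\varepsilon\le1$. With suitable inputs, Algorithm 1 has loss at most $\varepsilon H$ and budget
$$O\Big(\ell^6\Big(\frac{\varepsilon^{-2}}{k^\alpha}+\varepsilon^{-2/3}\Big)\Big).$$
It asks $O(\ell)$ ranking questions per exploration good, on average.

The lower bound allows a stronger mechanism. Let $\Gamma$ be any fixed graph on the positions $1,\dots,H$ in an agent's sequence of goods. The mechanism receives the ranking along every edge for free. Each unit of budget buys the exact utility of any past good.

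**Theorem 5.2 (Lower bound).** There is a constant $c>0$ such that the following holds for all $0<\varepsilon\le c$. If such a mechanism has budget $Q$ and welfare regret at most $\varepsilon H$ on every instance satisfying Assumption 3.1, then:

- (a) $Q\ge c\,\varepsilon^{-2/3}$, for every $\Gamma$;
- (b) $Q\ge c\,\varepsilon^{-2}/k$, if every component of $\Gamma$ has at most $k$ vertices;
- (c) $Q\ge c\,\varepsilon^{-2}/(D^2\ell)$, if $\Gamma$ has maximum degree at most $D$, where $D\ge1$.

For $n\ge4$, the same bounds hold if instead the revenue regret and the participation losses are at most $\varepsilon H$.

Part (b) covers batches, and part (c) with $D=2k$ covers a window. The two theorems therefore match up to powers of $\ell$. They also apply to the asymptotic guarantees of the original mechanism.

**Corollary 5.3.** Under Assumption 3.1, in either recall model, there is a mechanism that does not know $H$ and has loss $\tilde O(H^{2/3})$ using $\tilde O(H^{2/3}/k^\alpha+H^{2/9})$ price comparisons per agent. Under truthful reporting, each agent's expected payoff has nonnegative limit inferior. Up to logarithms, no mechanism with worst-case welfare regret $\tilde O(H^{2/3})$ uses fewer price comparisons.

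### 5.1 Locating quantiles with short memory

**Lemma 5.4 (Calibration).** Consider a run of at most $H$ goods of a truthful agent, and an integer $m\ge1$. Using $O(\ell)$ ranking questions per good on average and no price comparisons, one can maintain scales that are all $\eta$-accurate with probability at least $1-H^{-2}$, as follows.

- (a) With batches and $m\le k/2$, one has $\eta=\min\{1,\sqrt{2\ell/m}\}$. Obtaining $T$ test goods takes $O(T+m)$ goods.
- (b) With a window and $m\le k/(J+3)$, one has $\eta=\min\{1,C\ell^2/m\}$ after a warm-up of at most $((J+3)m)^2$ goods. Obtaining $T$ test goods then takes $O(J(T+m))$ goods.

The positions of the test goods are fixed in advance, and the scales are independent of those goods.

*Proof sketch for (b).* A good's quantile is the integral of the indicator of lying below it. We deform this indicator into the zero function while moving back through past rulers. At lag $s$ it is a ramp of width $s\eta$. Consecutive ramps differ by $O(1/s)$ on a set of length $O(s\eta)$. Goods that were placed on both rulers estimate the integral of this difference without bias, with variance $O(\eta/(sm))$. Summing over $s$ turns accuracy $\eta$ into accuracy $\tilde O(\sqrt{\eta/m})$. Iterating reaches the fixed point $\tilde O(1/m)$. ∎

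**Lemma 5.5 (Learning).** Suppose that $K,N\le H$, that the agent is truthful, and that the scales are $\eta$-accurate as in Lemma 5.4. Then steps 1–4 use $O(\ell^2/\eta+N\eta^2)$ price comparisons. For a fresh request $w$,
$$\mathbb E|\hat\mu(w)-\mu(w)|=O\big(\sqrt{\ell/N}\big).$$

*Proof sketch.* The brackets have mean width $O(\eta)$, so only an $O(\eta^2)$ fraction of goods is spot-checked. The labels are nevertheless unbiased, with bounded second moment. ∎

### 5.2 What rankings cannot reveal

Call a procedure a *$Q$-probe* if it sees all rankings along $\Gamma$ among $H$ i.i.d. utilities and adaptively reads at most $Q$ of those utilities.

**Lemma 5.6 (Hard pairs).** There is an absolute constant $c_0>0$ with the following property. Let $0<\delta\le c_0$. In cases (a), (b) and (c) of Theorem 5.2, put $q=\delta^{-2/3}$, $q=\delta^{-2}/k$ and $q=\delta^{-2}/(D^2\ell)$, respectively. In case (c), assume also that $\delta D\le c_0$.

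Then there are $\delta'\ge\delta$ and priors $\Pi_+,\Pi_-$ over utility distributions on $[0,1]$ such that:

- every distribution drawn from $\Pi_\pm$ has mean $\frac12\pm\delta'$;
- for $Q\le c_0q$, the transcripts of any $Q$-probe under the two priors are within $1/8$ in total variation.

*Proof sketch for (c).* Most goods are clearly bad or clearly good. A fraction of order $1/D$ lies in between, and only these goods depend on the sign. They form clusters of size $O(\ell)$ in $\Gamma$. Reading a whole cluster yields information $O(\ell D^2\delta^2)$. ∎

**Remark.** The hard instances have a single request. Parts (a) and (b) do not depend on the number of goods produced. They therefore also limit the proposal of producing $k$ drafts for one request and having the user rank them.

## 6 Limitations and future work

We have not optimized the logarithms or the dependence on $n$ and $d$. The upper bound covers $\varepsilon$ down to about $H^{-1/3}$, which is the regime of the original mechanism. We do not claim that this regret is optimal.

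Our mechanism ranks goods made for different requests, and it relies on exact answers and stable utilities. It reduces the number of questions about money, while the total number of questions can be larger than before. Parts (b) and (c) of the lower bound do not cover a mechanism that chooses which old goods to keep on display. Tolerating persistent errors in close rankings is a natural next step.

## 7 Conclusions and societal impact

Rankings can replace most price comparisons in a feedback auction, and the saving depends on how they are scheduled. For the same recall $k$, overlapping windows save a factor of $k^2$ where disjoint batches save $k$, up to logarithms and until the $\varepsilon^{-2/3}$ floor is reached. This may ease participation for users who find monetary judgments difficult. It also means that a few monetary answers can reveal a great deal about a user's willingness to pay.

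## Appendix A: Summary of notation

| Notation | Meaning |
|---|---|
| $H,\ \ell,\ J$ | Horizon, $\ln H$, and $\lceil\log_2\log_2H\rceil$ |
| $k,\ Q,\ \varepsilon$ | Recall, budget, and loss per period |
| $V,\ g$ | Quantile of a good, and the map with $u=g(V)$ |
| $m,\ \phi,\ \eta$ | Ruler size, scale, and accuracy |
| $K,\ N,\ N_0$ | Numbers of priced, labelled, and free goods |

## Appendix B: Omitted proofs

### B.1 Proof of Lemma 5.4

**Batches.** Divide each batch into stages of $2m$ goods, skipping fewer than $2m$ goods at its end. A stage consists of a ruler followed by $m$ test goods. Take the ruler's left-continuous empirical distribution function as the scale.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), its error exceeds $\sqrt{2\ell/m}$ with probability at most $2H^{-4}$. A union bound over the stages proves (a).

**Layout for a window.** Stage $r$ consists, in this order, of:

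- $J$ groups $B_r^1,\dots,B_r^J$, each of $m$ *bridge goods*;
- a ruler $R_r$ of $m$ goods;
- $m$ test goods.

The span from the start of $R_{r-1}$ to the end of $R_r$ has $(J+3)m\le k$ goods. So when $R_r$ is complete, we can sort it and place every bridge good of stage $r$ on both $R_{r-1}$ and $R_r$. Every later good, up to the end of $R_{r+1}$, can be placed on $R_r$ when it arrives. Each placement takes $O(\ell)$ questions.

Let $\eta_*=C_2\ell^2/m$, where $C_2\ge1$ is an absolute constant chosen below. If $\eta_*\ge1/2$, the zero scale suffices. Otherwise put
$$\eta_j=\eta_*^{\,1-2^{-j}},\qquad j=0,\dots,J.$$
We construct scales $\phi_r^j$ on $R_r$ that are $\eta_j$-accurate. They depend only on the rulers and on bridge goods with superscript at most $j$. They can be computed as soon as $R_r$ is complete. Start with $\phi_r^0=0$.

**One refinement.** Fix $j\ge1$. Write $\eta=\eta_{j-1}$, $\phi_r=\phi_r^{j-1}$ and $T=\lceil1/\eta\rceil\le m$. Consider a stage $r$ for which $\phi_{r-T},\dots,\phi_r$ are defined. Fix a good $\rho\in R_r$, and let $y=\phi_r(V_\rho)$, which is known. Define
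$$\chi_0(v)=\mathbb I(v\le V_\rho),\qquad \chi_s(v)=\operatorname{clip}\Big(\frac{y-\phi_{r-s}(v)}{s\eta}\Big)\quad(1\le s\le T),$$
and put $\psi_s=(1-s/T)\chi_s$. The mechanism can evaluate $\psi_s$ at any good that was placed on $R_{r-s}$. It can therefore compute
$$\hat V_\rho=\sum_{s=1}^T\frac1m\sum_{e\in B^j_{r-s+1}}\big(\psi_{s-1}(V_e)-\psi_s(V_e)\big).\tag{1}$$

Condition on all rulers and on all bridge goods with superscript below $j$. Suppose that the scales of level $j-1$ are $\eta$-accurate, an event determined by this conditioning. The functions $\psi_s$ are now fixed, and the $V_e$ in (1) are independent and uniform. Since $\psi_T=0$, the expectation telescopes:
$$\mathbb E\hat V_\rho=\int_0^1(\psi_0-\psi_T)=V_\rho.$$

To bound the variance, write $x=V_\rho-v$. Accuracy gives $y-\phi_{r-s}(v)=x+\xi_s(v)$ with $|\xi_s(v)|\le2\eta$. Hence $\chi_{s-1}-\chi_s$ vanishes unless
$$-2\eta\le x\le(s+2)\eta.$$
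This interval has length at most $5s\eta$. Inside it, for $s\ge2$,
$$|\chi_{s-1}-\chi_s|\le\frac{|x|}{s(s-1)\eta}+\frac2{s-1}+\frac2s\le\frac{10}s.$$
The bound $10/s$ is trivial for $s=1$. Thus $\int(\chi_{s-1}-\chi_s)^2\le500\eta/s$. We also have
$$\psi_{s-1}-\psi_s=\Big(1-\frac{s-1}T\Big)(\chi_{s-1}-\chi_s)+\frac{\chi_s}T.$$
Consequently,
$$\operatorname{Var}\hat V_\rho\le\frac1m\sum_{s=1}^T\Big(\frac{1000\eta}s+\frac2{T^2}\Big)=O\Big(\frac{\eta\ell}m\Big).$$

Each individual summand in (1) has absolute value at most $1/m$. By Bernstein's inequality, except with probability $2H^{-4}$,
$$|\hat V_\rho-V_\rho|=O\big(\ell\sqrt{\eta/m}+\ell/m\big).\tag{2}$$

Define $\phi_r^j$ to be $\operatorname{clip}\hat V_\rho$ on the gap whose right endpoint is $V_\rho$, and $1$ on the last gap. A given gap is longer than $4\ell/m$ with probability at most $H^{-4}$. If (2) holds and no gap is that long, the new scale has error at most $C_1(\ell\sqrt{\eta/m}+\ell/m)$ for an absolute constant $C_1\ge1$. Choose $C_2=4C_1^2$. Since $\eta\ge\eta_*$, this error is at most $\sqrt{\eta\eta_*}=\eta_j$.

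**Conclusion.** There are at most $H$ pairs $(\rho,j)$ and at most $2H$ gaps. Summing over the first level at which accuracy fails, the failure probability is at most $4H^{-3}\le H^{-2}$.

Since $1/\eta_*\le H$ and $2^J\ge\log_2H$, we have $\eta_J\le2\eta_*$. Each level delays the first usable stage by at most $m$ stages. The warm-up therefore takes at most $(Jm+1)(J+2)m\le((J+3)m)^2$ goods. No test good enters the construction. ∎

### B.2 Proof of Lemma 5.5

The budget follows from step 1 and the cap in step 3.

Each gap between the $K$ quantiles of step 1 exceeds $\eta$ with probability at most $e^{-K\eta}\le H^{-4}$. So, except with probability $O(H^{-2})$, all scales are accurate and every closed subinterval of $[0,1]$ of length $\eta$ contains one of those quantiles. Condition on the scales and on the goods of step 1, and assume this event. The next $N$ test goods remain independent, with their original distribution.

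**Brackets.** If $\hat V_s<\hat V-2\eta$, then $V_s<V$. Hence $a\le u$, and symmetrically $u\le b$.

Extend $g$ by $0$ to the left of $[0,1]$ and by $1$ to the right. If $V\ge6\eta$, some $V_s$ lies in $[V-6\eta,V-5\eta]$, and that good enters the maximum defining $a$. So in all cases $a\ge g(V-6\eta)-\eta$. Similarly, $b\le g(V+6\eta)+\eta$. Therefore
$$\mathbb E(b-a)\le2\eta+\int_{\mathbb R}\big(g(v+6\eta)-g(v-6\eta)\big)\,dv=14\eta.$$

**Labels.** First ignore the cap. Given the good, a question is asked and answered yes with probability $\eta(u-a)$. Thus $\mathbb E[z\mid w,V]=u$, and so $\mathbb E[z\mid w]=\mu(w)$. Also,
$$\mathbb E(z-a)^2\le\eta^{-1}\,\mathbb E(b-a)\le14,\qquad\text{so}\qquad\mathbb E(z-\mu(w))^2\le30.$$

The number $X$ of questions is a sum of independent indicators with mean at most $14N\eta^2$. The Chernoff bound $\mathbb P(X\ge x)\le2^{-x}$, valid for $x\ge6\,\mathbb EX$, shows that the cap matters with probability at most $H^{-2}$. Since $\hat\mu$ lies in $[0,1]$, the exceptional events add only $O(H^{-2})$ to the error. We may continue with uncapped labels.

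**Fit.** We use two standard facts (see Devroye and Lugosi, 2001, Chapters 2–4):

- For independent centered $\xi_s$ and a finite $\mathcal S\subseteq\{\pm1\}^N$,
$$\mathbb E\max_{\sigma\in\mathcal S}\Big|\sum_s\sigma_s\xi_s\Big|\le2\Big(2\ln(2|\mathcal S|)\sum_s\mathbb E\xi_s^2\Big)^{1/2}.$$
- A class of sets of VC dimension $O(d)$ has $(N+1)^{O(d)}$ traces on $N$ points. The expected maximal gap between its empirical and true probabilities is $O(\sqrt{d\ln(N+1)/N})$.

Let $\theta$ be the true parameter. Apply the first fact conditionally on the requests, with $\xi_s=z_s-\mu(w_s)$, and then use Jensen's inequality. This gives $\mathbb EL(\theta)=O(\sqrt{\ell/N})$. The sign pattern of $\hat\theta-\theta$ belongs to $\mathcal S$, so
$$\frac1N\sum_s|\hat\mu(w_s)-\mu(w_s)|\le\frac1N\sum_s|\langle\hat\theta-\theta,w_s\rangle|\le L(\hat\theta)+L(\theta)\le2L(\theta).$$

Finally, for every $\vartheta$,
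$$|\operatorname{clip}\langle\vartheta,w\rangle-\mu(w)|=\int_0^1\big|\mathbb I(\langle\vartheta,w\rangle\ge c)-\mathbb I(\mu(w)\ge c)\big|\,dc.$$
For each $c$, the integrand is the indicator of the symmetric difference of a halfspace and a fixed set. These sets have VC dimension at most $d+1$. Apply the second fact and integrate over $c$. In expectation, the error on a fresh request exceeds the empirical error by $O(\sqrt{\ell/N})$. ∎

### B.3 Proof of Theorem 5.1

**Parameters.** Take $N=\lceil C_3\ell/\varepsilon^2\rceil$, with $C_3$ large enough that the error in Lemma 5.5 is at most $\varepsilon/(4n)$. Choose
$$m=\min\{\lfloor k/2\rfloor,\lceil N^{2/3}\rceil\}\ \text{ for batches},\qquad m=\min\{\lfloor k/(J+3)\rfloor,\lceil N^{1/3}\rceil\}\ \text{ for a window}.$$
Take $\eta$ from Lemma 5.4. If $m=0$, use the zero scale with $\eta=1$, and treat every good as a test good.

In all cases $1/\eta=O(N^{1/3})$. Moreover,
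$$N\eta^2=O\big(\ell(N/k+N^{1/3})\big)\ \text{ for batches},\qquad N\eta^2=O\big(\ell^4(J^2N/k^2+N^{1/3})\big)\ \text{ for a window}.$$
Since $J^2=O(\ell)$, Lemma 5.5 gives the stated budget.

We have $K=O(\ell N^{1/3})$ and $N\ge\ell$. By Lemma 5.4, a fixed $N_0=O(\ell N)=O(\ell^2/\varepsilon^2)$ supplies enough test goods. For a large enough constant $C$ in the theorem, $nN_0\le\varepsilon H/2$. In particular, $K,N\le H$.

**Loss.** Exploration costs at most $nN_0$ in welfare and in revenue. Its allocations and payments do not depend on any answers.

Consider a selling period, and suppress the requests from the notation. Let $e_i=|\hat\mu_i-\mu_i|$ and $e=\sum_ie_i$. Under truthful reporting, $\mathbb Ee\le\varepsilon/4$.

The winner's value is within $e$ of the highest value. The second-highest estimate is within $e$ of the second-highest value. So welfare and revenue each fall short by at most $e$.

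Agent $i$ pays $p=\max_{j\ne i}\hat\mu_j$ when she wins. Her expected payoff under truthful reporting, given the requests and estimates, is therefore at least $(\hat\mu_i-p)_+-e_i$. This is at least $-e_i$, which bounds her participation loss. It is also at least $v_i-2e$, where $v_i=(\mu_i-\max_{j\ne i}\mu_j)_+$.

Under any other strategy, her expected payoff is at most $(\mu_i-p)_+\le v_i+\sum_{j\ne i}e_j$. Lemma 5.5 still applies to the other agents. Her expected gain is thus at most $3\varepsilon/4$ per period. Summing over periods proves the theorem. ∎

### B.4 Proof of Lemma 5.6

By Pinsker's inequality, it suffices to bound the Kullback–Leibler divergence by $1/32$. We use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ for Bernoulli distributions. All utility distributions below are atomless, so ties do not occur.

**Cases (b) and (c).** Let $\beta=1$ in case (b) and $\beta=1/(8D)$ in case (c). Put $\gamma=8\delta/(5\beta)$, which is at most $1/4$ for small $c_0$. Each prior is concentrated on a single distribution, with three classes of goods:

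- *Low*, with probability $(1-\beta)/2$. The utility is uniform on $[0,\frac18]$.
- *High*, with probability $(1-\beta)/2$. The utility is uniform on $[\frac78,1]$.
- *Middle*, with probability $\beta$. The utility is uniform on $[\frac34,\frac78]$ with probability $\frac12\pm\gamma$, and uniform on $[\frac18,\frac14]$ otherwise.

The mean is $\frac12\pm\frac58\beta\gamma=\frac12\pm\delta$. The two distributions of a middle good have divergence at most $22\gamma^2$.

A *cluster* is a component of the subgraph of $\Gamma$ induced by the middle goods. Reveal for free the class of every good, the utilities of all low and high goods, and the total order within every cluster. This determines every ranking along $\Gamma$. It also has the same distribution under both signs, because the order of an i.i.d. atomless sample is a uniform permutation.

Given this information, the clusters are independent. The sorted utilities in a cluster of size $j$ are the order statistics of $j$ i.i.d. middle goods. Their divergence is at most $22j\gamma^2$.

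Let each read reveal the entire cluster of the good concerned. Let $S$ be the largest cluster size, which is determined by the free information. The chain rule bounds the divergence of the transcript by
$$22\,Q\gamma^2\,\mathbb ES.\tag{3}$$

In case (b), $S\le k$, so (3) is $O(Qk\delta^2)$.

In case (c), there are at most $4^{j-1}$ rooted plane trees with $j$ vertices. Each has at most $HD^{j-1}$ embeddings in $\Gamma$. A cluster of size at least $j$ contains such a tree, so
$$\mathbb P(S\ge j)\le H(4D)^{j-1}\beta^j\le H2^{-j}.$$
Hence $\mathbb ES\le\log_2H+2$, and (3) is $O(QD^2\ell\delta^2)$. In both cases a small $c_0$ gives the claim.

**Case (a).** Let $h=\lfloor(32\delta)^{-1/3}\rfloor\ge1$ and $M=4h^2$. Divide $[0,1]$ into $M$ equal cells. Under $\Pi_\pm$, mark a uniformly random set of $M/2\pm h$ cells. A good chooses a uniform cell. Its utility is uniform on the upper half of that cell if the cell is marked, and on the lower half otherwise. The mean is $\frac12\pm\delta'$, where
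$$\delta'=\frac{h}{2M^2}=\frac1{32h^3}\ge\delta.$$

Reveal each good's cell and its relative position within its half-cell. These are independent of the marks and determine all rankings. A read then reveals only one mark.

Suppose that $j<Q\le M/8$ cells have been inspected and that $x$ of them were marked. A new cell is marked with probability
$$p_\pm=\frac{M/2\pm h-x}{M-j}\in\Big[\frac18,\frac78\Big].$$
Since $p_+-p_-\le4h/M$, each read contributes divergence at most $37/M$. As $M=\Theta(\delta^{-2/3})$, a small $c_0$ finishes the proof. ∎

### B.5 Proof of Theorem 5.2

Set $\delta=3(n+1)\varepsilon$. Suppose that $Q\le c_0q$, and take the priors from Lemma 5.6. Every request equals the first basis vector, so Assumption 3.1 holds.

Let $I=\{1\}$ for the welfare claim and $I=\{1,2\}$ for the revenue claim. In world $\pm$, each agent in $I$ independently draws her utility distribution from $\Pi_\pm$. Every other agent has constant utility $1/2$.

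Draw each agent's sequence of utilities in advance. From the viewpoint of one agent, the mechanism together with the other agents is a $Q$-probe. Switching the agents in $I$ one at a time shows that the transcripts in the two worlds are within $1/4$ in total variation.

Let $x_\pm$ be the expected fraction of periods allocated to $I$. Then $x_+-x_-\le1/4$. The welfare regret is at least $\delta'H(1-x_+)$ in world $+$, and at least $\delta'Hx_-$ in world $-$. So on some instance it is at least
$$\tfrac38\delta'H>(n+1)\varepsilon H.$$
This contradicts the welfare guarantee.

For the revenue claim, $n\ge4$ ensures that the two highest values coincide in both worlds. Benchmark revenue then equals benchmark welfare. Revenue regret therefore equals welfare regret plus the sum of the agents' payoffs. If each payoff is at least $-\varepsilon H$, revenue regret exceeds $\varepsilon H$ on that instance, again a contradiction.

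Thus $Q>c_0q$ whenever Lemma 5.6 applies. The remaining case is (c) with $\delta D>c_0$. There $\varepsilon^{-2}/(D^2\ell)=O(1)$, so the bound follows from (a) after decreasing $c$. ∎

### B.6 Proof of Corollary 5.3

Use epochs indexed by $j$, with $H_j=2^j$ and $\varepsilon_j=H_j^{-1/3}\ln H_j$. Begin at an index large enough for Theorem 5.1 to apply. In epoch $j$, first give each agent $\lceil\varepsilon_jH_j\ln H_j\rceil$ additional free goods. Then run Algorithm 1 afresh with horizon $H_j$ and target $\varepsilon_j$.

The bounds in B.3 hold period by period, conditionally on earlier epochs. Every initial segment of epoch $j$ therefore has loss $\tilde O(H_j^{2/3})$. Summing over epochs gives the stated loss and budget.

If $\mathbb E\mu_i(w)>0$, the additional free goods eventually outweigh the possible participation loss $\varepsilon_jH_j$ in each epoch. The agent's expected payoff then tends to infinity.

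If $\mathbb E\mu_i(w)=0$, her utilities vanish almost surely. So do her labels and her fitted parameter. She can then win only at price zero, and her payoff is zero.

The lower bound is Theorem 5.2 with $\varepsilon=\tilde O(H^{-1/3})$. ∎
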